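# Tractable and hard cuts in the two-layer design of 2-connected networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Raack and Koster attach a cardinality constrained packing integer program to every cut of a two-layer network and show that it is $\mathcal{NP}$-hard in general. We ask which cuts of a simple 2-connected physical network are responsible for this. Let $\lambda$ be the smaller of two numbers: the number of cut links outside a largest star of the cut, and the largest number of cut links whose removal keeps the network connected. For bounded $\lambda$ and unary weights, the program reduces to exact matching and is solvable in randomized polynomial time. Conversely, every cut with $\lambda\ge 25$ admits light-paths and capacities for which the axial three-index assignment polytope of order $\lfloor\lambda/25\rfloor$ is a face of its polytope. For the cuts with connected shores in a minor-closed class of networks, the program with unary weights is polynomial, equivalent to exact matching, or strongly $\mathcal{NP}$-hard, and we name the minors that decide between these cases.

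Keywords: *packing integer programming, two-layer network design, exact matching, graph minors*

## 1 Introduction

Let $G=(V,E)$ be a simple connected graph, the *physical network*, and let $M=\delta(S)$ be a cut with $m$ links and shores $S$ and $T:=V\setminus S$. A *light-path* is a simple path of $G$ that uses a link of $M$. Consider a list of $n$ light-paths which includes the $m$ single links, and let $A$ be the incidence matrix of cut links versus listed paths. Put $d_p:=1$ if the path $p$ uses an odd number of cut links, and $d_p:=0$ otherwise. For capacities $b\in\mathbb Z_+^m$ and a demand $b_0\in\mathbb Z_+$ we are interested in the polytope

$$P:=\operatorname{conv}\{x\in\mathbb Z_+^n : dx\ge b_0,\ Ax\le b\}$$

and, for weights $w\in\mathbb Z^n$, in the problem

$$\min\{wx : x\in P\}.\tag{P}$$

The network, the cut and the list are part of the input. Throughout, $b$ and $b_0$ are encoded in binary and $w$ in unary.

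**Two-layer cuts** The polytope $P$ was introduced by Raack and Koster [17]. Link $e$ offers $b_e$ channels, $x_p$ counts the modules installed on $p$, and at least $b_0$ modules have to join the two shores. They prove that (P) is strongly $\mathcal{NP}$-hard even for 0-1 weights. They also note that a single-node cut gives a matching problem in the sense of Edmonds and Johnson [5]. Their reduction is free to choose the matrix $A$, whereas in a planning problem the physical network is given. This leads to our question: for a given cut of a given network, how hard can (P) become?

Related packing problems have been studied on particular topologies. With capacities, path packing is $\mathcal{NP}$-hard on trees [8], and its unweighted version is polynomial on rings [1]. Hochbaum and Levin [10] relate weighted covering with the matrices of rings to exact matching. For unit capacities, Xu and Zhang [19] and Aravind and Saxena [2] give hardness results and parameterized algorithms. The hardness proofs in these papers construct their own networks. We are not aware of an earlier result that treats each given cut.

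**Stars and rings** The *cut degree* of a node $v$ is $|\delta(v)\cap M|$. We set

$$\kappa:=m-\max_{v\in V}|\delta(v)\cap M|,\qquad \rho:=\max\{|J| : J\subseteq M,\ G-J\text{ is connected}\},\qquad \lambda:=\min(\kappa,\rho).$$

Note that $G-M$ has $m+1-\rho$ components. A cut has $\kappa=0$ if and only if it is a star, and every cut of a ring has $\rho=1$. A *bond* is a cut whose shores are both connected. For a bond, $\rho=m-1$ and hence $\lambda=\kappa$.

EXACT MATCHING [16] asks whether a graph with red and blue edges has a perfect matching with exactly $k$ red edges. It is solvable in randomized polynomial time [15]. No deterministic polynomial algorithm is known for general graphs; see the preprints [4, 9] for recent progress. The *axial three-index assignment polytope* $Q_t$ is the convex hull of all $y\in\{0,1\}^{t\times t\times t}$ in which the entries with any one index fixed sum to 1. Its vertices are the perfect three-dimensional matchings.

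**Theorem 1.1.** *Let $M$ be a cut of a 2-connected network, or a bond of any connected network.*

1. *If $\lambda$ is bounded by a constant, then* (P) *with unary weights has a polynomial Turing reduction to* EXACT MATCHING. *For arbitrary $\lambda$ it has a randomized algorithm whose running time is $(\beta+2)^{O(\lambda)}$ times a polynomial, where $\beta:=\max_{e\in M}b_e$.*
2. *For every integer $1\le t\le\lambda/25$ one can construct in polynomial time a list of light-paths and right hand sides for which $Q_t$ is a face of $P$.*

Thus each of these cuts encodes three-dimensional matching problems of size proportional to $\lambda$, and no other feature of the network matters for tractability. Some connectivity assumption is needed: the links of a tree form a cut with $\rho=0$, and (P) is $\mathcal{NP}$-hard on such cuts by [8].

Section 2 proves the second part, which is the main step. Section 3 derives the first part from an algorithm of Lassota and Ligthart [12]. It then shows that for bonds with bounded capacities the exponential dependence on $\lambda$ is optimal under the randomized exponential time hypothesis, and it classifies the minor-closed classes of networks.

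**Basic observations** A node set is *connected* if it induces a connected subgraph, and it *spans* a link if it contains both ends. The *trace* of a path $p$ on a link set $J$ is $E(p)\cap J$. Link sets are *linearly independent* if their incidence vectors are. We will place tokens on nodes, possibly several on the same node. The first lemma is the usual way of splitting a tree.

**Lemma 1.2.** *A connected set $U$ that carries at least $3r$ tokens, $r\ge1$, is the union of two connected sets which share exactly one node and carry at least $r$ tokens each.*

*Proof.* Root a spanning tree of $G[U]$ and let $c$ be a deepest node whose subtree carries at least $r$ tokens. Start with $C_1:=\{c\}$. While $C_1$ carries fewer than $r$ tokens, add the subtree of another child of $c$. Each such subtree carries fewer than $r$ tokens, so $C_1\setminus\{c\}$ ends up with fewer than $2r$. Take $C_2:=(U\setminus C_1)\cup\{c\}$. □

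**Lemma 1.3.** *Let $U$ be a connected set that carries at least $3r$ tokens and spans at least $2t$ links of $M$. Then there are*

1. *a connected set $C\subseteq U$ that carries at least $r$ tokens,*
2. *a set $Z\subseteq M$ of $t$ links, each spanned by $U$ but not by $C$, and*
3. *$t$ paths in $G[U]$, each meeting $C$ exactly in its first node, whose traces on $Z$ are linearly independent.*

*Proof.* No link is spanned by both sets of Lemma 1.2. So one of them, $C$, fails to span at least $t$ of the cut links in $G[U]$. Let $Z$ consist of $t$ such links. For $e\in Z$ take a shortest path in $G[U]$ from $C$ to the set of ends of $e$, and append $e$. The result is a simple path that meets $C$ only in its first node. Its links other than $e$ are closer to $C$ than $e$ is. If $Z$ is ordered by distance from $C$, the traces therefore form a triangular matrix with ones on the diagonal. □

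We call these paths the *tails* of $C$.

## 2 Polyhedral Studies

In this section we first describe a system of paths that produces the face $Q_t$. We then find such a system in bonds, and finally in general cuts. All constructions take polynomial time.

A *frame of order $t$* consists of three disjoint sets $X,Y,Z\subseteq M$, three linearly independent families

$$X_1,\dots,X_t\subseteq X,\qquad Y_1,\dots,Y_t\subseteq Y,\qquad Z_1,\dots,Z_t\subseteq Z,$$

and, for every triple $(i,j,k)$, a light-path $p_{ijk}$ whose trace on $X\cup Y\cup Z$ is $X_i\cup Y_j\cup Z_k$. The paths may use further cut links. If they do not, and if all $X_i,Y_j,Z_k$ are singletons, the frame is called a *box*.

**Lemma 2.1.** *If $M$ has a frame of order $t$, then $Q_t$ is a face of $P$ for a suitable list, $b_0=0$, and capacities at most $t$.*

*Proof.* List the paths $p_{ijk}$ and the single links. For $e\in X\cup Y\cup Z$ let $b_e$ be the number of the sets $X_i,Y_j,Z_k$ that contain $e$. Let $b_e:=t$ for all other cut links. Consider the face on which the single-link variables vanish and the rows of $X\cup Y\cup Z$ are tight. The rows of $X$ read

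$$\sum_i\Big(\sum_{j,k}x_{p_{ijk}}\Big)\chi^{X_i}=\sum_i\chi^{X_i}.$$

By linear independence this is equivalent to $\sum_{j,k}x_{p_{ijk}}=1$ for all $i$. The same holds for $Y$ and $Z$. A solution of these equations uses $t$ paths in total, so it satisfies all other rows. Hence the integer points of the face, with the single-link coordinates omitted, are the vertices of $Q_t$. □

**Bonds.** When both shores are connected, a path can move within a shore without touching the cut. This allows us to find a box.

**Lemma 2.2.** *Let $M$ be a bond, let $e,e'\in M$ be distinct links at a node $a$, and let $f\in M$ be a link not at $a$. Then some light-path has trace $\{e,e',f\}$ on $M$.*

*Proof.* Say $a\in S$. Write $e=au$, $e'=av$ and $f=a'z$ with $a'\in S$. Since $G$ is simple, $u\ne v$. Take a shortest path in $G[T]$ from $z$ to $\{u,v\}$. If it ends in $u$, say, then it avoids $v$, and $a',z,\dots,u,a,v$ is the required path. □

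**Theorem 2.3.** *A bond with $m\ge13t$ links has a box of order $t$ if and only if $\kappa\ge t$.*

*Proof. Necessity:* Let $a$ have maximum cut degree. If $t>\kappa$, each of the three families of a box contains a link at $a$. But no simple path uses three links at one node.

*Sufficiency:* If the cut degree of $a$ is at least $2t$, choose $X$ and $Y$ among the cut links at $a$ and $Z$ among the other $\kappa$ cut links, and apply Lemma 2.2.

Now let all cut degrees be less than $2t$. Grow a connected set $T'\subseteq T$ node by node until it meets at least $9t$ cut links. Call these links red and the other cut links blue. Fewer than $11t$ links are red, so more than $2t$ are blue. Put a token on the end in $S$ of every red link, and split $S$ into $C_1$ and $C_2$ by Lemma 1.2 with $r=3t$. One of the two sets, say $C_1$, meets at least $t$ blue links. The common node carries fewer than $2t$ tokens, so $S\setminus C_1$ meets more than $t$ red links.

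Let $X$ consist of $t$ blue links meeting $C_1$, let $Y$ consist of $t$ red links meeting $C_1$, and let $Z$ consist of $t$ red links meeting $S\setminus C_1$. Given $(e,f,g)\in X\times Y\times Z$, start in $T\setminus T'$, cross $e$, move within $C_1$ to $f$, cross $f$, move within $T'$ to $g$, and cross $g$ into $S\setminus C_1$. The four node sets are disjoint, so this is a simple path. Its trace on $M$ is $\{e,f,g\}$. □

**General cuts.** If the shores are disconnected, a path between two chosen links may be forced through many other cut links. This is why a frame asks only for linear independence.

We use the *st-ordering* of Lempel, Even and Cederbaum [13], which can be computed in linear time [6]. The nodes of a 2-connected graph can be ordered $v_1,\dots,v_\nu$ so that $v_1v_\nu\in E$ and every other node has both an earlier and a later neighbour. In particular, all initial and all final segments are connected.

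**Theorem 2.4.** *A cut of a 2-connected network with $\kappa\ge2t$ and $\rho\ge25t$ has a frame of order $t$.*

*Proof. Case 1: some node $a$ has cut degree at least $6t$.* The set $V\setminus\{a\}$ is connected and spans at least $\kappa\ge 2t$ cut links. Put a token on the other end of each cut link at $a$. Lemma 1.3 with $r=2t$ gives $C$, $Z$ and $t$ tails. Let $X$ and $Y$ be disjoint sets of $t$ cut links between $a$ and $C$, each taken as a family of singletons.

Consider $au\in X$, $av\in Y$ and a tail. Traverse the tail towards $C$, continue along a shortest path in $G[C]$ to $\{u,v\}$, and pass through $a$ to the other one of $u$ and $v$. This path is simple. Since $C$ spans no link of $Z$, it has the required trace.

From now on all cut degrees are less than $6t$. Fix an st-ordering and a set $J\subseteq M$ of $\rho$ links such that $G-J$ is connected. Let $L$ be the shortest initial segment, and $R$ the shortest final segment, that spans at least $2t$ links of $J$. Each of them spans fewer than $8t$ links of $J$.

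*Case 2: $L\cap R\ne\emptyset$.* Let $L'$ be $L$ without its last node. Then $L'$ spans fewer than $2t$ links of $J$, and $V\setminus L'\subseteq R$. So $J':=J\cap\delta(L')$ has more than $15t$ links. After deleting $\delta(L')\setminus J'$ from $G$, the set $J'$ is a bond. More than $9t$ of its links avoid any given node. By Theorem 2.3 it has a box of order $t$. Since $J'\subseteq M$, this box is a frame for $M$.

*Case 3: $L\cap R=\emptyset$.* Let $Y$ be the set of links of $J$ spanned by neither $L$ nor $R$. Then $|Y|>9t$. We first find $9t$ paths from $L$ to $R$ with linearly independent traces on $Y$.

Direct every link from its earlier to its later end, contract $L$ and $R$ to single nodes, and discard loops. In the resulting acyclic digraph $\vec G$, choose for each node $v$ a directed path $\alpha_v$ from $L$ to $v$ and a directed path $\omega_v$ from $v$ to $R$. We identify paths and arcs with their incidence vectors. Let $\Pi$ consist of $\alpha_v+\omega_v$ for all nodes $v$ and of $\alpha_u+e+\omega_v$ for all arcs $e=(u,v)$. As $\vec G$ is acyclic, these are simple paths from $L$ to $R$.

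If a real vector $\varphi$ on the arcs satisfies flow conservation at every node, then

$$\sum_{e=(u,v)}\varphi_e\big[(\alpha_u+e+\omega_v)-(\alpha_v+\omega_v)\big]=\varphi+\sum_{e=(u,v)}\varphi_e(\alpha_u-\alpha_v)=\varphi .$$

So $\varphi$ lies in the linear span of $\Pi$. Since $G-J$ is connected, every $e\in Y$ lies on an undirected cycle of $\vec G$ that contains no other link of $Y$. The signed incidence vector of this cycle satisfies flow conservation, and its restriction to $Y$ is, up to sign, the unit vector of $e$. Hence the traces of $\Pi$ span $\mathbb R^Y$, and we can select $9t$ paths with linearly independent traces. In $G$ they start in $L$, end in $R$, and have no inner node in $L\cup R$.

Put a token on the first node of each selected path. Lemma 1.3 with $U=L$ and $r=3t$ gives a connected set $C\subseteq L$, a link set $X$, and tails with traces $X_1,\dots,X_t$. Keep $3t$ selected paths that start in $C$, and put tokens on their last nodes. Lemma 1.3 with $U=R$ and $r=t$ gives a connected set $C'\subseteq R$, a link set $Z$, and tails with traces $Z_1,\dots,Z_t$. Keep $t$ of the $3t$ paths that end in $C'$, and let $Y_1,\dots,Y_t$ be their traces on $Y$.

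To form $p_{ijk}$, join the $i$-th tail of $C$ to the $j$-th remaining path within $C$, and join that path to the $k$-th tail of $C'$ within $C'$. The result is a simple path. The sets $X,Y,Z$ are disjoint, and neither $C$ nor $C'$ spans any of their links. So the trace of $p_{ijk}$ on $X\cup Y\cup Z$ is $X_i\cup Y_j\cup Z_k$. □

Lemma 2.1 and Theorems 2.3 and 2.4 prove the second part of Theorem 1.1.

## 3 Complexity

We begin with the tractable cuts. The algorithm is supplied by the following result.

**Theorem 3.1** (Lassota and Ligthart [12, Theorem 3 and Section 2.3]). *Fix $h$. Consider the integer programs $\min\{cz : Wz=g,\ Bz=g',\ z\ge0 \text{ integer}\}$ with integer data, where $W$ has $h$ rows and every column of $B$ has 1-norm at most 2. Let $c$ and $W$ be encoded in unary, and $g$ and $g'$ in binary. These programs have a polynomial Turing reduction to* EXACT MATCHING *and are solvable in randomized polynomial time.*

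The reduction in [12] ends with perfect matchings of a prescribed, polynomially bounded weight. Subdividing edges turns this into the red-blue version.

To bring (P) into this form we subtract consecutive rows, as Veinott and Wagner [18] did for interval matrices. The count of path ends in the proof also appears in [2, Lemma 4].

**Lemma 3.2.** *Let $M$ be a cut of a 2-connected network or a bond. In polynomial time, the system $Ax+s=b$ can be transformed into an equivalent one that consists of at most $3\lambda$ of the original rows and of an integer block in which every column has 1-norm at most 2.*

*Proof.* If $\lambda=\kappa$, the rows of the cut links at a node of maximum cut degree form such a block, and $\kappa$ rows remain.

Otherwise $\lambda=\rho$ and $G$ is 2-connected. Contract every component of $G-M$ to a node. We obtain a connected multigraph without bridges, with $m$ links and $m+1-\rho$ nodes. Unless it is a cycle, suppressing its nodes of degree two leaves a multigraph with minimum degree at least three. If this has $\mu$ links, then $2\mu\ge3(\mu+1-\rho)$, so $\mu<3\rho$.

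In both situations $M$ splits into at most $3\rho$ sequences $e_1,\dots,e_r$ such that $e_i$ and $e_{i+1}$ are the only links leaving some component of $G-M$. Different consecutive pairs belong to different components. In each sequence keep the row of $e_r$, and for $i<r$ replace the row of $e_i$ by its difference with the row of $e_{i+1}$. A path has a nonzero entry in this difference only if it uses exactly one of the two links. The entry is then $\pm1$, and one of the two ends of the path lies in the corresponding component. So every path has at most two nonzero entries in the new rows. The slack columns coincide with the columns of the single links. □

*Proof of Theorem 1.1, first part.* Add slack variables and apply Lemma 3.2. Together with the cardinality constraint, at most $3\lambda+1$ rows lie outside the block, and their entries are $0$ or $\pm1$. For bounded $\lambda$, Theorem 3.1 applies directly.

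For arbitrary $\lambda$ we use a standard aggregation. Write the packing rows outside the block as $\sigma_i=\beta_i$ for $0\le i<h$, where $h\le3\lambda$. The left hand sides $\sigma_i$ take nonnegative integer values. With $\theta:=\beta+2$, replace these rows by

$$\sum_i\theta^i\sigma_i=\sum_i\theta^i\beta_i,\qquad \sum_i\sigma_i=\sum_i\beta_i .$$

The $\beta_i$ are the digits of a number in base $\theta$. Any other solution of the first equation turns into these digits by carrying, and each carry lowers the digit sum. So the two equations force $\sigma_i=\beta_i$ for all $i$. Now Theorem 3.1 applies with three rows whose entries are at most $\theta^{3\lambda}$ in absolute value. □

**Hard cuts.** An instance of 3-DIMENSIONAL MATCHING [7] of order $t$ is a set $\mathcal T\subseteq\{1,\dots,t\}^3$. The question is whether $\mathcal T$ contains the support of a vertex of $Q_t$.

**Theorem 3.3.** *Let $M_1,M_2,\dots$ be cuts of 2-connected networks or bonds, such that $M_t$ has $\lambda\ge t$ and can be constructed in time polynomial in $t$. Then* (P) *is strongly $\mathcal{NP}$-hard on these cuts. If moreover $\lambda(M_t)=O(t)$, then no randomized algorithm solves* (P) *on them in time $2^{o(\lambda)}$ times a polynomial, unless the randomized exponential time hypothesis fails. For bonds, both statements hold with unit capacities and 0-1 weights.*

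*Proof.* Given $\mathcal T$ of order $t$, construct a frame of order $t$ for $M_{25t}$ and the instance of Lemma 2.1. Give $p_{ijk}$ the weight $-|X_i\cup Y_j\cup Z_k|$ if $(i,j,k)\in\mathcal T$, and give all other paths the weight 0. Every solution has weight at least $-\sum_{e\in X\cup Y\cup Z}b_e$. Equality holds exactly if the paths belonging to $\mathcal T$ fill these links by themselves. By the proof of Lemma 2.1, this is possible if and only if $\mathcal T$ is a yes-instance.

For a bond take a box instead, with $b_e:=1$ for all $e$ and $b_0:=t$. Give the paths belonging to $\mathcal T$ the weight 0 and all others the weight 1. The paths of a box are odd, so a solution of weight 0 is a choice of $t$ disjoint triples from $\mathcal T$.

If $\lambda(M_t)=O(t)$, an algorithm as in the statement solves 3-DIMENSIONAL MATCHING in time $2^{o(t)}$. By the well-known linear-size reductions from 3-SAT, this contradicts the hypothesis [11]. □

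Next we show that EXACT MATCHING cannot be avoided in Theorem 1.1. It already appears in bonds that differ from a star by one link.

**Proposition 3.4.** *Let $M$ be a bond with $\kappa\ge1$ and $m-\kappa\ge2r$. Every instance of* EXACT MATCHING *with $2r$ nodes can be transformed in polynomial time into an instance of* (P) *on $M$. If $\kappa\ge2$, then 0-1 weights suffice.*

*Proof.* Let $k\le r$ be the required number of red edges, and let $a$ have maximum cut degree. Identify the nodes of the instance with $2r$ cut links at $a$, each of capacity 1. Give a cut link $f$ not at $a$ the capacity $k$. Links not mentioned get capacity 0. For every red edge $ee'$ list a path with trace $\{e,e',f\}$ on $M$, which exists by Lemma 2.2.

If $\kappa\ge2$, give a second cut link $f'$ not at $a$ the capacity $r-k$. For every blue edge $ee'$ list a path with trace $\{e,e',f'\}$. Let the single links have weight 1 and the other paths weight 0, and set $b_0:=r$. A solution of weight 0 is a matching of $r$ edges with at most $k$ red and at most $r-k$ blue ones.

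If $\kappa=1$, represent a blue edge $ee'$ by the path formed by $e$ and $e'$. Set $b_0:=0$ and use the weights $-3$, $-2$ and $0$ for red edges, blue edges and single links. The value $-(2r+k)$ is attained if and only if there is a perfect matching with exactly $k$ red edges. □

**Minor-closed classes.** For classes closed under minors, the constructibility assumption of Theorem 3.3 can be removed. We need the following graphs.

- The *fan* $F_t$ is a path on $t$ nodes together with a node adjacent to all of them.
- The *double fan* $D_t$ is a path $u_1,\dots,u_{2t}$ together with adjacent nodes $a,a'$, where $a$ is joined to $u_1,\dots,u_t$ and $a'$ to $u_{t+1},\dots,u_{2t}$.
- The *twisted double fan* $D'_t$ consists of disjoint paths $a,u'_1,\dots,u'_t$ and $a',u_1,\dots,u_t$, where $a$ is joined to every $u_i$ and $a'$ to every $u'_i$.

In each family, as among the graphs $K_{2,t}$, smaller members are minors of larger ones. The next proof uses a finite form of the star-comb lemma [3].

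**Lemma 3.5.** *Let $t\ge3$ and let $M$ be a bond of a network $G$ without a $K_{2,t}$ minor. If $m\ge t^4$, then $G$ has an $F_t$ minor. If $\kappa\ge18t^5$, then $G$ has a $D_t$ or a $D'_t$ minor.*

*Proof.* Fix a spanning tree of one shore, a node $c$ of this shore, and a set $U$ of its nodes that are ends of cut links. We claim:

$(*)$ Some path of the tree that starts in $c$ contains at least $|U|/t$ nodes of $U$.

In the smallest subtree containing $U\cup\{c\}$, all leaves other than $c$ lie in $U$. If there were $t$ such leaves, contracting the rest of the subtree and the opposite shore would give a $K_{2,t}$ minor. So the subtree is covered by fewer than $t$ paths from $c$, which proves $(*)$.

If $m\ge t^4$, one shore contains at least $t^2$ distinct ends of cut links. Apply $(*)$ and contract the other shore to obtain $F_t$.

Now let $\kappa\ge18t^5$. We may assume that two nodes have cut degree at least $3t^2$. Indeed, otherwise the $\kappa$ cut links avoiding a node of maximum cut degree form a bipartite graph with degrees below $3t^2$. By König's edge colouring theorem it has a matching of size $6t^3$. By $(*)$, a path in $G[S]$ contains $6t^2$ ends of this matching. Contracting two disjoint subpaths with $3t^2$ ends each, and removing parallel links, creates the two nodes.

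Call the two nodes $a$ and $a'$, and let $U$ and $U'$ be their sets of neighbours across the cut. If they lie in different shores, $(*)$ gives a path from $a'$ through $t$ further nodes that lie in $U$, and a path from $a$ through $t$ further nodes that lie in $U'$. This yields $D'_t$.

If both lie in $S$, say, fix a spanning tree of $G[T]$. By $(*)$ it has a path $\pi$ through $2t+1$ nodes of $U$. Let $c$ be the middle one. Again by $(*)$, the tree has a path $\pi'$ from $c$ through $t$ further nodes that lie in $U'$. This path avoids one of the two parts of $\pi-c$. That part, followed by $\pi'$, visits first $t$ nodes of $U$ and then $t$ nodes of $U'$. Contracting a path from $a$ to $a'$ in $G[S]$ to one link yields a $D_t$ minor. □

**Theorem 3.6.** *Let $\mathcal G$ be a minor-closed class of simple graphs, and consider* (P) *with unary weights on the bonds of its connected members.*

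1. *If $\mathcal G$ omits some $K_{2,t}$ and some fan, the problem is solvable in polynomial time.*
2. *If $\mathcal G$ contains all fans but omits some $K_{2,t}$, some $D_t$ and some $D'_t$, the problem is equivalent to* EXACT MATCHING *under polynomial Turing reductions.*
3. *In all other cases the problem is strongly $\mathcal{NP}$-hard.*

*The same classification holds for 0-1 weights.*

*Proof.* In the first case $m$ is bounded by Lemma 3.5. After keeping a cheapest copy of each column, the number of variables is bounded, and Lenstra's algorithm [14] applies.

In the second case $\kappa$ is bounded by Lemma 3.5, so Theorem 1.1 applies. Conversely, the $2r$ inner nodes of the path of $F_{2r+2}$ form a shore of a bond with $m=2r+2$ and $\kappa=2$, so Proposition 3.4 applies.

In the remaining cases $\mathcal G$ contains all $K_{2,t}$, all $D_t$ or all $D'_t$. The following shores define bonds with $\kappa=t$: one node of the small side of $K_{2,2t}$ with $t$ of its neighbours, the set $\{a,a'\}$ in $D_t$, and one of the two defining paths of $D'_t$. Now use Theorem 3.3. □

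For example, the bonds of outerplanar networks are $\mathcal{NP}$-hard, since $D_t$ is outerplanar. The bonds of wheels have $\kappa\le2$ and are equivalent to EXACT MATCHING by Theorem 1.1 and Proposition 3.4. If all cuts are admitted, fewer classes remain tractable.

**Theorem 3.7.** *Let $\mathcal G$ be a minor-closed class of simple graphs, and consider* (P) *with unary weights on all cuts of its 2-connected members. If $|E|-|V|$ is bounded on these members, the problem has a polynomial Turing reduction to* EXACT MATCHING. *Otherwise it is strongly $\mathcal{NP}$-hard.*

*Proof.* The first statement follows from Theorem 1.1, because $\rho\le|E|-|V|+1$.

Let $|E|-|V|$ be unbounded. The *necklace* $N_t$ arises from a cycle of length $t$ by adding, for each link, a new node adjacent to its two ends. For $t\ge3$ we obtain cuts with $\lambda\ge t-1$ by taking as a shore the large side of $K_{2,t}$, the $t$ even-numbered path nodes of $F_{2t+1}$, or the new nodes of $N_t$. By Theorem 3.3 it suffices to show that $\mathcal G$ contains one of these three families. Suppose it omits some $K_{2,t}$ and some fan. By Lemma 3.5 its bonds have at most $\gamma$ links, for a constant $\gamma$.

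Take a 2-connected $G\in\mathcal G$ with an st-ordering, and direct the links from earlier to later nodes. Divide the ordering from left to right into intervals, closing each interval as soon as it contains a cycle of $G$. Let $k$ be the number of intervals. Every interval without its last node induces a forest. Single nodes and proper initial segments are shores of bonds. Hence $|E|\le|V|+2k\gamma$, so $k$ is unbounded on $\mathcal G$.

Choose a cycle in each of the first $k-1$ intervals and one link on each cycle. Order these links by $e<f$ if a directed path passes through $e$ and then $f$. Given a nonempty antichain, let $U$ be the set of nodes from which the earlier end of one of its links can be reached on a directed path. Then $U$ is closed under taking earlier neighbours and $V\setminus U$ under taking later ones. So $\delta(U)$ is a bond, and it contains the antichain.

By Dilworth's theorem there is a chain of at least $(k-1)/\gamma$ links. It lies on a directed path from $v_1$ to $v_\nu$. This path visits the corresponding cycles one after another and meets each in at least two nodes. Together with these cycles and the link $v_1v_\nu$, it yields a necklace minor with one triangle for each cycle. So $\mathcal G$ contains all necklaces. □

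## 4 Concluding remarks

For cuts of 2-connected networks, the complexity of the Raack–Koster program with unary weights is governed by one easily computed number. The packing constraints form a matching problem up to $3\lambda$ rows, and the same cut encodes three-dimensional matching of order $\lfloor\lambda/25\rfloor$. The tractable side includes cuts with arbitrarily many links and arbitrarily long columns, such as all cuts of a ring with a bounded number of chords.

Several questions remain. Our algorithms for bounded $\lambda$ need unary weights, and removing this restriction would also solve minimum weight exact matching with binary weights. For cuts with disconnected shores our hardness proof uses negative weights, and we do not know whether $\lambda$ also describes the case $w\ge0$, in which only odd paths matter. Finally, a counterpart of Theorem 1.1 for arbitrary cuts of networks with cut nodes would need a further parameter that accounts for the hardness of trees.
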